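\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\M{{\cal M}}
\def\F{{\cal F}}
\def\O{{\cal O}}
\def\bE{{\mathbf E}}
\def\bbr{{\mathbb R}}
\def\Prob{\hbox{\rm Prob}}
\def\qed{\hfill$\square$}

\title{On testing convex hypotheses beyond good observation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a good observation scheme (Gaussian, Poisson, Discrete), two convex hypotheses can be decided with about as many observations as their closest pair requires, whatever the dimension. We prove the same bound, with the same leading constant, for direct products of any number of exponential families of bounded dimension and bounded skewness. This covers gamma scales, Gaussian variances and all log-concave factors of bounded dimension, where a fixed affine detector can lose a power of the number of factors. The test has two stages: a randomized localization, and an affine detector given by convex optimization. We also prove a converse. For a steep one-dimensional exponential family whose support has no isolated endpoint, a dimension-free bound holds if and only if the skewness is bounded.
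\end{abstract}

\section{Introduction}

Suppose that i.i.d.\ observations have density $p_\mu$, and that we must decide between $H_1:\mu\in X_1$ and $H_2:\mu\in X_2$, where $X_1,X_2$ are convex compact sets. The {\em risk} of a test is its largest error probability over $\mu\in X_1\cup X_2$. Put
\[
\psi(\mu,\nu)=\ln\int\sqrt{p_\mu p_\nu},\qquad
d=\min_{\mu\in X_1,\,\nu\in X_2}[-\psi(\mu,\nu)],
\]
and call $d$ the {\em separation} of the hypotheses. The two error probabilities of any $K$-observation test of $\mu$ against $\nu$ sum to at least $\frac12e^{2K\psi(\mu,\nu)}$. Hence the closest pair alone forces
\begin{equation}\label{lower}
K\ge\frac{\ln(1/(4\epsilon))}{2d}
\end{equation}
for risk $\epsilon$.

Goldenshluger, Juditsky and Nemirovski \cite{GJN}, following \cite{JN09}, showed that in a {\em good} observation scheme $\lceil\ln(1/\epsilon)/d\rceil$ observations suffice, regardless of the dimension and of the shape of the sets. Earlier results of this kind are due to Burnashev \cite{Bur} for Gaussian shifts, and to Le Cam and Birg\'e \cite{LC,Bir} for convex sets of distributions. The sequential tests of Juditsky and Nemirovski \cite{JN15} are built on this fact.

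Goodness is a concavity condition, and it fails already for exponentially distributed observations. Affine detectors were extended to much larger classes in \cite{JN16}, but without a guarantee of near-optimality. Polyanskiy and Wu \cite{PW} weakened the concavity condition for the related problem of estimating linear forms. Criteria in terms of convex hulls of distributions \cite{LC,LRR} apply to all models, but do not relate the sample size to $d$. So it is natural to ask whether the closest pair governs the sample size only when some concavity is present.

We show that, for direct products, concavity can be replaced by a bound on the third moments.
\begin{itemize}
\item Consider the product of a good scheme and any number of exponential families, each of dimension at most $m$ and of skewness at most $2\kappa$, $\kappa\ge1$. For every $\tau\in(0,1)$, risk $\epsilon$ is attained with
\[
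(1+\tau)\frac{\ln(2/\epsilon)}{d}+\frac{C\kappa^2}{\tau^4}\big(m+\ln(2/\epsilon)\big)
\]
observations (Theorem \ref{main}). Neither the number of factors nor the size of the hypotheses enters the bound.
\item Consider a steep one-dimensional family whose support has no isolated endpoint. If its skewness is unbounded, then no sample size works for all its direct powers, even when $d\ge1$ (Theorem \ref{converse}).
\end{itemize}

In \cite{JN15}, stages serve to stop early. Here a first stage is needed to choose the detector. Using a preliminary estimate and then a local linear statistic is a classical device \cite{LC}. The difficulty is that, with a bounded number of observations, the estimate is badly wrong on some of the factors, and the detector computed from it may rely on exactly those factors. Our main tool, Theorem \ref{selection}, gives an estimate which is accurate on whichever factors will subsequently be used. Its proof combines the optimality conditions for maximum likelihood mixtures \cite{Lin}, also known in rate-distortion theory \cite{Bla}, with the stability argument of differential privacy \cite{MT,Dw}.

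Section \ref{sec:prel} describes the observation schemes. Section \ref{sec:test} constructs and analyses the test, and Section \ref{sec:impl} discusses its implementation. The converse is stated in Section \ref{sec:conv}. The two longer proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute as well.

\section{Preliminaries}\label{sec:prel}

\subsection{Good observation schemes}
We use only the following properties of a good observation scheme (o.s.); the full definition is in \cite{GJN,JN15}. The parameter set is convex and relatively open. There is a finite-dimensional linear space $\F$ of functions of the observation, which contains the constants and all functions $\ln(p_\mu/p_\nu)$. For every $\phi\in\F$, the function
\[
F_\phi(\mu)=\ln\bE_\mu e^{\phi(\omega)}
\]
is finite and concave in $\mu$.

\subsection{Self-concordant observation schemes}
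Let $\omega\in\bbr^m$ have density $\exp\{\theta^T\omega-\Lambda(\theta)\}$ with respect to a measure which is not concentrated on a hyperplane. Here $\theta$ runs through the nonempty interior of the domain of $\Lambda$. We always assume that the family is {\em steep}. This means that the expectation $\mu=\nabla\Lambda(\theta)$ runs through the whole interior $\M$ of the convex hull of the support. We take $\mu$ as the parameter, and write $\theta(\mu)$ for the inverse map and $V(\mu)=\nabla^2\Lambda(\theta(\mu))$ for the covariance matrix.

We call the o.s.\ {\em $\kappa$-self-concordant} if
\begin{equation}\label{sc}
\big|\bE_\mu\,[h^T(\omega-\mu)]^3\big|\le2\kappa\,[h^TV(\mu)h]^{3/2}\qquad\forall\mu\in\M,\ h\in\bbr^m.
\end{equation}
In other words, every linear statistic has skewness at most $2\kappa$.

\paragraph{Basic examples.}
\begin{itemize}
\item A family generated by a log-concave density satisfies (\ref{sc}) with $\kappa=1$ \cite{BE}.
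\item Gamma distributions with known shape $p$ and unknown scale have $\kappa=p^{-1/2}$.
\item The hyperbolic secant family, with $V(\mu)=1+\mu^2$, has $\kappa=1$.
\item Gaussian vectors parameterized by their first and second moments, and centered Gaussian vectors parameterized by their covariance, have $\kappa=\sqrt2$.
\end{itemize}

\paragraph{Local geometry.} For $y\in\M$ put
\[
\|x\|_y=(x^TV(y)^{-1}x)^{1/2},\qquad \|h\|_y^*=(h^TV(y)h)^{1/2}.
\]
The norms $\|\cdot\|_y$ form the Fisher metric on $\M$. Let $\rho$ be the corresponding geodesic distance. When $\kappa=1$, both $\Lambda$ and its Legendre transform are self-concordant functions, and the following facts are standard \cite{NN,NT}.
\begin{itemize}
\item[{\bf F1.}] If $r=\|\mu-y\|_y<1$, then $\mu\in\M$. If $r=\|\theta-\theta(y)\|_y^*<1$, then $\theta=\theta(\mu)$ for some $\mu\in\M$. In both cases $\rho(\mu,y)\le-\ln(1-r)$ and
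\[
(1-r)^2V(y)\preceq V(\mu)\preceq(1-r)^{-2}V(y).
\]
\item[{\bf F2.}] For all $\mu,y\in\M$, with $\rho=\rho(\mu,y)$,
\[
V(\mu)\preceq e^{2\rho}V(y),\qquad\|\mu-y\|_y\le e^\rho-1,\qquad\|\theta(\mu)-\theta(y)\|_y^*\le e^\rho-1.
\]
\end{itemize}
F2 follows from F1 by integration along curves. Together they show that $(\M,\rho)$ is complete, and hence geodesic. Finally, in any exponential family, with $h=\theta(\mu)-\theta(\nu)$,
\begin{equation}\label{tent}
-\psi(\mu,\nu)=\frac12\int_0^1\min[t,1-t]\;h^T\nabla^2\Lambda(\theta(\nu)+th)\,h\;dt.
\end{equation}

\section{Two-stage hypothesis testing}\label{sec:test}

\subsection{Problem setting}
Let $\O_0$ be a good o.s.\ of any dimension. It may be trivial, in which case $\F$ consists of the constants. Let $\O_1,\dots,\O_n$ be $\kappa$-self-concordant o.s.'s of dimensions at most $m$, where $\kappa\ge1$.

An observation $\omega=(\omega_0,\dots,\omega_n)$ has independent components drawn from these schemes. Its parameter is $\mu=(\mu_0,\dots,\mu_n)\in\M_0\times\dots\times\M_n$, so that $\psi=\psi_0+\dots+\psi_n$. The hypotheses are given by arbitrary nonempty convex compact subsets $X_1,X_2$ of this product, with separation $d>0$.

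\begin{theorem}\label{main}
For all $\epsilon,\tau\in(0,1)$ there is a randomized test of $H_1$ against $H_2$ with risk at most $\epsilon$ which uses
\begin{equation}\label{bound}
K\le(1+\tau)\frac{\ln(2/\epsilon)}{d}+\frac{C\kappa^2}{\tau^4}\big(m+\ln(2/\epsilon)\big)
\end{equation}
observations.
\end{theorem}

For $d\le(\kappa^2m)^{-1}$ and $\epsilon\le1/8$, the bound with $\tau=1/2$ is within an absolute constant factor of (\ref{lower}). As $d\to0$, its leading term is that of the bound for good schemes at risk $\epsilon/2$, uniformly in $n$, $X_1$ and $X_2$.

\paragraph{Reductions.} Treating $b=\lceil\kappa^2\rceil$ observations as one multiplies $d$ by $b$, divides $\kappa$ by $\sqrt b$, and preserves goodness of $\O_0$. So we assume $\kappa=1$.

It suffices to treat $\tau$ below a small absolute constant, and to obtain the factor $1+O(\tau)$ in place of $1+\tau$. We use $d$ only as a lower bound on the separation. Thus we also assume $d\le\tau^2$, since replacing a larger $d$ by $\tau^2$ is paid for by the second term of (\ref{bound}).

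\subsection{Two-stage test: construction}
We describe the second stage first, because the first stage depends on it.

\paragraph{Local detectors.} Fix a {\em center} $y\in\M_1\times\dots\times\M_n$. For $h=(h_1,\dots,h_n)$ write $h^T\mu=\sum_{i\ge1}h_i^T\mu_i$. Let $\|\cdot\|_y$ and $\|\cdot\|_y^*$ be the Euclidean sums, over $i\ge1$, of the local norms. Consider
\begin{equation}\label{saddle}
\begin{split}
\Phi(\phi_0,h,\alpha,\alpha';\mu,\nu)={}&F_{-\phi_0}(\mu_0)+F_{\phi_0}(\nu_0)-h^T(\mu-\nu)+(\|h\|_y^*)^2\\
&-\frac{2d}{\tau}\sum_{i=1}^n\big[\alpha_i\|\mu_i-y_i\|_{y_i}+\alpha_i'\|\nu_i-y_i\|_{y_i}\big].
\end{split}
\end{equation}
Here $\phi_0\in\F$, $\|h\|_y^*\le\sqrt{2d}$, the vectors $\alpha,\alpha'$ are probability vectors, and $(\mu,\nu)\in X_1\times X_2$. The function $\Phi$ is continuous, convex in the first group of variables and concave in the second.

Choose $(\phi_0,h,\alpha,\alpha')$ minimizing $\max_{\mu,\nu}\Phi$ within accuracy $\tau d$. This maximum is the sum of a maximum over $\mu$ and a maximum over $\nu$, where we give half of $(\|h\|_y^*)^2$ to each. Add a constant to $\phi_0$ so that the two maxima are equal. Define
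\[
\phi_y(\omega)=\phi_0(\omega_0)+h^T\omega,\qquad
\gamma_i(y)=\frac13\Big[\alpha_i+\alpha_i'+\frac{(\|h_i\|_{y_i}^*)^2}{2d}\Big].
\]
The weights $\gamma_i(y)$ are nonnegative and sum to at most $1$. They record how much the detector relies on the accuracy of each $y_i$. The associated loss is
\begin{equation}\label{loss}
L(\mu,y)=\sum_{i=1}^n\gamma_i(y)\big[e^{2\rho_i(\mu_i,y_i)}-1\big].
\end{equation}

\paragraph{Selecting the center.} The weights in (\ref{loss}) depend on $y$ in a way that we do not control. The next theorem shows that this does not matter.

\begin{theorem}\label{selection}
Let $\O_1,\dots,\O_n$ be $1$-self-concordant o.s.'s of dimensions at most $m$. Let $Z_i\subset\M_i$ be compact, let $Z=\prod_iZ_i$, and let $s,\epsilon\in(0,1)$. Assign to each $y\in Z$, in an arbitrary way, weights $\gamma_i(y)\ge0$ with sum at most $1$.

Then there is a randomized estimate $\widehat y$, taking finitely many values in $Z$ and using at most $Cs^{-2}(m+\ln(1/\epsilon))$ observations, such that
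\[
\Prob_\mu\{L(\mu,\widehat y)>s\}\le\epsilon\qquad\forall\mu\in Z.
\]
\end{theorem}
The proof is in Appendix \ref{appA}. The estimate depends on the whole assignment $y\mapsto\gamma(y)$.

\paragraph{The test.} Let $Z_i$ be the projection of $X_1\cup X_2$ onto $\M_i$.
\begin{enumerate}
\item Compute the estimate $\widehat y$ of Theorem \ref{selection} for the weights above, with $s=\tau^2$ and failure probability $\epsilon/2$.
\item Take $K'$ new observations. Accept $H_1$ if the sum of the values of $\phi_{\widehat y}$ on them is nonnegative, and accept $H_2$ otherwise.
\end{enumerate}

\subsection{Two-stage test: analysis}

\begin{proposition}\label{local}
Let $y$ be any center, and suppose that $L(\mu,y)\le\tau^2$. Then
\[
\ln\bE_\mu e^{-\phi_y}\le-(1-C\tau)d\ \ \hbox{if }\mu\in X_1,\qquad
\ln\bE_\mu e^{\phi_y}\le-(1-C\tau)d\ \ \hbox{if }\mu\in X_2.
\]
\end{proposition}

\noindent{\bf Proof. 1$^0$.} We bound the saddle point value of (\ref{saddle}). Fix $(\mu,\nu)\in X_1\times X_2$ and put $z=\|\mu-\nu\|_y$. Taking $\phi_0=\frac12\ln(p_{\mu_0}/p_{\nu_0})$ and optimizing over $h,\alpha,\alpha'$, we get
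\[
\inf\Phi\le2\psi_0(\mu_0,\nu_0)-\min[z^2/4,\,2d]
-\frac{2d}{\tau}\Big[\max_i\|\mu_i-y_i\|_{y_i}+\max_i\|\nu_i-y_i\|_{y_i}\Big].
\]
All three terms are nonpositive. If either maximum exceeds $\tau$, the right hand side is at most $-2d$.

Otherwise, F1 shows that the covariance is within a factor $1+O(\tau)$ of $V_i(y_i)$ on the segment $[\mu_i,\nu_i]$, and also on the segment joining the natural parameters. Hence
\[
\|\theta(\mu_i)-\theta(\nu_i)\|_{y_i}^*\le(1+O(\tau))\|\mu_i-\nu_i\|_{y_i}.
\]
By (\ref{tent}), $-\sum_{i\ge1}\psi_i\le(1+O(\tau))z^2/8$. Since $-\sum_{i\ge0}\psi_i\ge d$, we obtain $\inf\Phi\le-2(1-O(\tau))d$ in this case too.

By the minimax theorem and our normalization of $\phi_0$, every $\mu\in X_1$ satisfies
\begin{equation}\label{cert}
F_{-\phi_0}(\mu_0)-h^T\mu+\tfrac12(\|h\|_y^*)^2\le-(1-O(\tau))d+\frac{2d}{\tau}\sum_i\alpha_i\|\mu_i-y_i\|_{y_i}.
\end{equation}

\noindent{\bf 2$^0$.} Let $\mu\in X_1$ and $L(\mu,y)\le\tau^2$. By F2, the last term in (\ref{cert}) is at most $6\tau d$, and
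\[
(\|h\|_\mu^*)^2\le(\|h\|_y^*)^2+6\tau^2d\le3d\le3\tau^2 .
\]
Now F1 and Taylor's formula, applied in each factor, give
\[
\ln\bE_\mu e^{-h^T\omega}\le-h^T\mu+\frac{(\|h\|_\mu^*)^2}{2(1-2\tau)^2}
\le-h^T\mu+\tfrac12(\|h\|_y^*)^2+O(\tau d).
\]
Adding $F_{-\phi_0}(\mu_0)$ and using (\ref{cert}) proves the first inequality. The second is symmetric. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} With probability at least $1-\epsilon/2$ we have $L(\mu,\widehat y)\le\tau^2$. Given such a $\widehat y$, Proposition \ref{local} and Markov's inequality bound the error probability of the second stage by $\exp\{-(1-C\tau)dK'\}$. Take $K'=\lceil\ln(2/\epsilon)/((1-C\tau)d)\rceil$. The first stage uses at most $C\tau^{-4}(m+\ln(2/\epsilon))$ observations, and (\ref{bound}) follows from the reductions. \qed

\section{Implementing the test}\label{sec:impl}

\subsection{Computation}
The second stage requires solving one convex-concave saddle point problem. The estimate of Theorem \ref{selection}, however, comes from a game with exponentially many strategies, and we do not know how to compute it efficiently. It can be replaced by the sample mean at an additive cost logarithmic in $n$.

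\begin{proposition}\label{efficient}
If $\widehat y$ is the sample mean of the first stage, then Theorem \ref{main} holds with $m$ replaced by $m+\ln n$. This test solves {\rm(\ref{saddle})} for a single center.
\end{proposition}

\noindent{\bf Proof.} By F1, $\ln\bE\,e^{h^T(\omega_i-\mu_i)}\le2(\|h\|_{\mu_i}^*)^2$ when $\|h\|_{\mu_i}^*\le1/2$. Apply Chernoff's bound on a $1/2$-net of the unit sphere. For $k$ observations and $t=\tau^2/4$ this gives
\[
\Prob_\mu\Big\{\max_i\|\widehat y_i-\mu_i\|_{\mu_i}>t\Big\}\le n\,5^me^{-kt^2/32}.
\]
Outside this event, F1 shows that $\widehat y_i\in\M_i$ and $e^{2\rho_i(\mu_i,\widehat y_i)}-1\le\tau^2$ for all $i$. So Proposition \ref{local} applies, whatever the weights are. \qed

\subsection{Testing multiple hypotheses}
As in \cite{JN15}, let $J$ convex compact sets be assigned colors, and suppose that any two sets of different colors have separation at least $d$.

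\begin{corollary}
The color of the true parameter can be identified with risk $\epsilon$ from the number of observations given by {\rm(\ref{bound})} with $\epsilon/J$ in place of $\epsilon$.
\end{corollary}

\noindent{\bf Proof.} Run the tests for all pairs of differently colored sets on the same observations. Output the color of a set which wins all its tests, if there is one. With probability at least $1-\epsilon$, a fixed set containing the true parameter wins all its tests, and then no set of another color does. \qed

\subsection{A fixed affine detector is not enough}
Let the observation be a $q\times q$ array of independent exponential variables with means $\mu_{ij}$, so that $n=q^2$. With bars denoting averages, take
\[
X_1=\{\mu_{ij}=u_i:\ u\ge\tfrac12,\ \bar u=1\},\qquad
X_2=\{\mu_{ij}=v_j:\ v\ge\tfrac12,\ \bar v=1+3/q\}.
\]
If we had $\sum_{ij}\ln^2(v_j/u_i)\le1$, then averaging the inequalities $v_j/u_i\le1+2|\ln(v_j/u_i)|$ would give $\bar v\le1+2/q$. Since $-\psi=\sum_{ij}\ln\cosh(\frac12\ln(v_j/u_i))$, it follows that $d\ge1/10$. By Theorem \ref{main}, $O(\ln(2/\epsilon))$ observations suffice.

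Now let $\epsilon_\star$ be the risk of a detector $h^T\omega+b$ in the sense of \cite{GJN,JN15}. Then
\[
2\ln\epsilon_\star\ge\max_{\mu\in X_1}\ln\bE_\mu e^{-h^T\omega}+\max_{\nu\in X_2}\ln\bE_\nu e^{h^T\omega}.
\]
The right hand side is convex in $h$ and invariant under permutations of rows and of columns. To bound it from below, we may therefore assume that all $h_{ij}$ equal some $t$. Choose $v$ with $v_1\ge q/2$, and use $-\ln(1-x)\ge x+c\min[x^2,|x|]$. For large $q$ the right hand side is at least
\[
3tq+cq\min[(tq)^2,|tq|]\ge-C/q.
\]
Thus the bound $\epsilon_\star^K\le\epsilon$ requires $K\ge c\sqrt n\,\ln(1/\epsilon)$ for every affine detector.

\section{Necessity of bounded skewness}\label{sec:conv}

\begin{theorem}\label{converse}
Let $\O$ be a steep exponential family on $\bbr$. Assume that no endpoint of $\M$ is an isolated point of the support. The following are equivalent.
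\begin{itemize}
\item[{\rm(a)}] The skewness of $p_\mu$ is bounded on $\M$.
\item[{\rm(b)}] There is a constant $C_\O$ such that, for all $n$, $d\in(0,1]$ and $\epsilon\in(0,1)$, any two convex compact hypotheses in $\M^n$ with separation at least $d$ can be decided with risk $\epsilon$ from $C_\O\ln(2/\epsilon)/d$ observations.
\item[{\rm(c)}] There is a $K$ such that, for all $n$, any two convex compact hypotheses in $\M^n$ with separation at least $1$ can be decided with risk $1/4$ from $K$ observations.
\end{itemize}
\end{theorem}
The proof is in Appendix \ref{appB}.

The theorem applies to every steep family of continuous distributions on the line. It also settles the Tweedie families $V(\mu)=\mu^p$, $p\ge1$, whose skewness is $p\mu^{p/2-1}$. Among them, (b) holds exactly for the Poisson family ($p=1$, a good o.s.) and the gamma family ($p=2$). In particular, it fails for the inverse Gaussian family.

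\begin{remark}
{\rm Theorems \ref{main} and \ref{converse} do not decide (b) for families which have an isolated endpoint and are not good, such as the negative binomial family. We also make no claim that the dependence of (\ref{bound}) on $m$ is optimal.}
\end{remark}

\appendix
\section{Proof of Theorem \ref{selection}}\label{appA}

Put
\[
\eta=s/2000,\qquad r_i=\rho_i/\eta,\qquad a=1+16m+2\ln(1/\epsilon),\qquad k=\lceil15a/\eta^2\rceil .
\]
We use $k$ observations. Let $T_i$ be a maximal subset of $Z_i$ whose points are at mutual $r_i$-distances at least $1$. The set $T=\prod_iT_i$ is finite. Steps 1$^0$ and 2$^0$ concern a single factor, and there we drop the index from $\rho_i$, $r_i$ and $\mu_i$.

\paragraph{1$^0$. Counting points.} Let $\delta=\eta/3$. By F2, the $\rho$-ball of radius $2\delta$ about $x$ lies in the ellipsoid $\{\|\cdot-x\|_x\le3\delta\}$. This ellipsoid has a $\delta/2$-net, in $\|\cdot\|_x$, of size at most $13^m$. By F1, the $\rho$-balls of radius $\delta$ about the points of this net cover it.

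Since the space is geodesic, induction shows that a ball of radius $j\delta$ is covered by $13^{m(j-1)}$ balls of radius $\delta$. Each of these contains at most one point of $T_i$. Hence an $r$-ball of radius $R$ contains at most $13^{3mR}\le e^{8mR}$ points of $T_i$. For $x\in T_i$ and $b\ge16m$ we deduce
\begin{equation}\label{sum}
\sum_{u\in T_i\setminus\{x\}}e^{-br(u,x)}\le\int_1^\infty be^{-bR}e^{8mR}\,dR\le2e^{-b/2}.
\end{equation}

\paragraph{2$^0$. A preliminary estimate.} We first show that for all $u,u'\in\M_i$, with $\rho=\rho(u,u')$,
\begin{equation}\label{growth}
-\psi(u,u')\ge\min[\rho^2,\rho]/120 .
\end{equation}
Let $l\ge\rho$ be the Fisher length of the segment $[\theta(u),\theta(u')]$. Cut the segment into $\lceil l\rceil$ pieces of equal length $l'\le1$. By F2, the speed varies on each piece by a factor of at most $e$. By (\ref{tent}), the value of $-\psi$ between the ends of a piece is thus at least $(l')^2/(8e^2)$. Formula (\ref{tent}) also shows that $-\psi$ is superadditive along the segment. Summing over the pieces gives (\ref{growth}).

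Let $t_i$ maximize over $T_i$ the likelihood of the $k$ observations of the $i$-th factor. Let $\mu\in Z_i$ be the true parameter of this factor, and let $u_0\in T_i$ be a nearest point to it, so that $r(\mu,u_0)\le1$. With $\theta_0=\theta(u_0)$ and $h=\theta(\mu)-\theta_0$, facts F1 and F2 give
\[
\ln\bE_{u_0}(p_\mu/p_{u_0})^2=\Lambda(\theta_0+2h)-2\Lambda(\theta_0+h)+\Lambda(\theta_0)\le2\eta^2 .
\]
Let $u\in T_i$ satisfy $r=r(u,u_0)\ge100$. The Cauchy--Schwarz inequality and (\ref{growth}) yield
\[
\ln\bE_\mu(p_u/p_{u_0})^{1/4}\le\eta^2+\tfrac12\psi(u,u_0)\le\eta^2-\tfrac{100}{240}\eta^2r\le-\eta^2r/3 .
\]
If $t_i=u$, then the likelihood at $u$ is at least that at $u_0$. So Markov's inequality gives
\begin{equation}\label{mle}
\Prob_\mu\{t_i=u\}\le e^{-5a\,r(u,u_0)}\qquad\hbox{if }r(u,u_0)\ge100.
\end{equation}
By (\ref{sum}), it follows in particular that $\Prob_\mu\{r(t_i,u_0)<100\}\ge1/2$.

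\paragraph{3$^0$. Reduction to a prior.} We draw $\widehat y$ from a distribution $w(\cdot|t)$ on $T$, where $t=(t_1,\dots,t_n)$. Such rules $w$ form a polytope, and $\Prob_\mu\{L(\mu,\widehat y)>s\}$ is linear in $w$. By the minimax theorem and compactness, it suffices to find, for each finitely supported prior on $Z$, a rule whose average failure probability is at most $\epsilon$.

Fix such a prior. From now on $\mu$ is random, and $p(t)$ denotes the marginal distribution of $t$. Put
\[
G(t,y)=\exp\Big\{-a\sum_{i=1}^nr_i(t_i,y_i)\Big\},\qquad t,y\in T.
\]
Choose a probability vector $\lambda$ on $T$ maximizing
\[
\sum_tp(t)\ln f(t),\qquad\hbox{where }f(t)=\sum_y\lambda_yG(t,y).
\]
The optimality conditions are
\begin{equation}\label{kkt}
\sum_tp(t)\frac{G(t,y)}{f(t)}\le1\quad\forall y\in T,\qquad\hbox{with equality if }\lambda_y>0 .
\end{equation}
Our rule is $w(y|t)=\lambda_yG(t,y)/f(t)$.

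Fix $y$ with $\lambda_y>0$, and fix $i$. We show that, given $\widehat y=y$, the point $t_i$ is likely to be near both $y_i$ and $\mu_i$. What matters is that this holds for {\em every} such pair $(y,i)$.

\paragraph{4$^0$. The distance from $t_i$ to $y_i$.} By the equality in (\ref{kkt}), the conditional distribution of $t$ given $\widehat y=y$ is $p(t)G(t,y)/f(t)$. Let $y'$ be obtained from $y$ by replacing $y_i$ with $u\in T_i$. When $t_i=u$, we have $G(t,y)=e^{-ar_i(u,y_i)}G(t,y')$. Applying (\ref{kkt}) to $y'$ gives
\begin{equation}\label{near1}
\Prob\{t_i=u\,|\,\widehat y=y\}\le e^{-ar_i(u,y_i)}.
\end{equation}

\paragraph{5$^0$. The distance from $t_i$ to $\mu_i$.} Changing $t_i$ from $u'$ to $u$ changes each of $G(t,y)$ and $f(t)$ by a factor of at most $e^{ar_i(u,u')}$. So it changes $w(y|t)$ by a factor of at most $e^{2ar_i(u,u')}$.

Given $\mu$, the variables $t_1,\dots,t_n$ are independent. Condition on $\mu$ and on $t_{-i}=(t_j)_{j\ne i}$, and let $u_0$ be the point associated with $\mu_i$ in 2$^0$. Apply Bayes' formula, keeping in the denominator only those $u'$ with $r_i(u',u_0)<100$. If $r=r_i(u,u_0)\ge100$, then (\ref{mle}) gives
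\begin{equation}\label{near2}
\Prob\{t_i=u\,|\,\mu,\,t_{-i},\,\widehat y=y\}\le2e^{2a(r+100)}e^{-5ar}\le2e^{-ar}.
\end{equation}

\paragraph{6$^0$. Conclusion.} Let $R_i=\max[r_i(t_i,y_i),r_i(t_i,u_0)]$, so that $\rho_i(\mu_i,y_i)\le\eta(1+2R_i)$. If $R_i<100$, then
\[
e^{2\rho_i(\mu_i,y_i)}-1\le e^{402\eta}-1\le s/2.
\]
Otherwise the left hand side is at most $e^{6\eta R_i}-1\le6\eta e^{R_i}$. Therefore
\[
L(\mu,y)\le\frac s2+6\eta\sum_i\gamma_i(y)\,e^{R_i}\,\mathbf 1\{R_i\ge100\}.
\]
By (\ref{near1}), (\ref{near2}) and (\ref{sum}) with $b=a-1$, for every $i$,
\[
\bE\big[e^{R_i}\mathbf 1\{R_i\ge100\}\,\big|\,\widehat y=y\big]\le6e^{-(a-1)/2}\le6\epsilon .
\]
Given $\widehat y=y$, the weights $\gamma_i(y)$ are constants. Hence
\[
\Prob\{L(\mu,y)>s\,|\,\widehat y=y\}\le72\eta\epsilon/s\le\epsilon.
\]
Averaging over $y$ completes the proof. \qed

\section{Proof of Theorem \ref{converse}}\label{appB}

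Theorem \ref{main} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume that the skewness is unbounded. Fix $K$ and put $A=10^7K$. We construct hypotheses with separation at least $1$ for which every $K$-observation test has risk greater than $1/4$. Below, $C_A$ denotes constants depending only on $A$.

\paragraph{1$^0$. Facts on the variance function.} Since $d\mu/d\theta=V$, the skewness equals $V'/\sqrt V$, and $V''$ equals the excess kurtosis minus the squared skewness. Pearson's inequality therefore gives
\[
V''\ge-2.
\]
At a finite endpoint of $\M$ we have $V\to0$, because $\theta\to\pm\infty$ and the distributions concentrate at that endpoint.

Next, suppose that $V(\mu)\ge\beta(\mu-\mu_-)$ near a finite left endpoint $\mu_-$, with $\beta>0$. Then $\mu(\theta)-\mu_-$ is at most a constant times $e^{\beta\theta}$ as $\theta\to-\infty$. With $P$ the reference measure,
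\[
\mu(\theta)-\mu_-=\frac{\int(\omega-\mu_-)e^{\theta(\omega-\mu_-)}P(d\omega)}{\int e^{\theta(\omega-\mu_-)}P(d\omega)},
\]
and the denominator stays bounded. So $P$ has no mass in $(\mu_-,\mu_-+\beta)$, and $\mu_-$ is isolated in the support. Our assumption thus rules out such a lower bound on $V$.

\paragraph{2$^0$. Normalization.} Let $\ell=V/|V'|$. Start at a point $\mu$ of large absolute skewness. Move to a point $\mu'\in\M$ whenever there is one with
\[
|\mu'-\mu|\le2A\ell(\mu),\qquad V(\mu')\ge V(\mu),\qquad\ell(\mu')\le\ell(\mu)/2 .
\]
Each move at least doubles the absolute skewness $\sqrt V/\ell$. An infinite sequence of moves would have a finite limit. This limit cannot be an endpoint of $\M$, since $V$ stays bounded below. It cannot lie in $\M$, since the skewness diverges. So the process stops.

Change the observation affinely, with a reflection if needed, so that the final point is $0$ and $V(0)=V'(0)=v$. Then $v$ is the squared skewness at that point, and we can make it as large as we wish. The function $U=V/v$ satisfies
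\[
U(0)=U'(0)=1,\qquad U''\ge-2/v.
\]
On $I=\M\cap[-2A,2A]$ we have $|U'|\le2U$ wherever $U\ge1$. Hence $U\le e^{4A}$ on $I$. We take $v\ge8A^2$, so that
\begin{equation}\label{mono}
U'(x')\ge U'(x)-1/A\qquad\hbox{for }x\le x'\hbox{ in }I.
\end{equation}

\paragraph{3$^0$. Three points at which $V$ is far from concave.} By (\ref{mono}), $U(x)\ge1+x/2$ for $x\ge0$ in $I$. Since $U$ tends to zero at finite endpoints, $[0,A]\subset\M$.

By 1$^0$, the inequality $U'>1/A$ cannot hold on all of $\M\cap(-\infty,0]$. Let $z$ be the largest negative point with $U'(z)=1/A$, and put $u=U(z)$. Then $-A\le z<0$ and $0<u\le1$. By (\ref{mono}), $U'\le2/A$ to the left of $z$ in $I$. So the interval $[z-Au/4,z]$ lies in $\M$, and $U\ge u/2$ on it. Set
\[
q=1+\Big\lceil\frac{4(A-z)}{Au}\Big\rceil,\qquad a=z-\frac{A-z}{q-1}.
\]
Then
\begin{equation}\label{three}
a\in[z-Au/4,z],\qquad z=\frac{(q-1)a+A}{q},\qquad qu\le10 .
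\end{equation}

We claim that
\begin{equation}\label{lip}
|U'|\le2e^{4A}+1\qquad\hbox{on }[a,A].
\end{equation}
The upper bound follows from (\ref{mono}) and $U'(A)\le2U(A)$. If the lower bound failed at $x$, then (\ref{mono}) would give $U'<-2e^{4A}$ to the left of $x$ in $I$. Then $x-1\in I$ and $U(x-1)>e^{4A}$, which is impossible.

Finally, $U(x)\ge(x-z)/A$ on $[z,A]$. Thus the Fisher length of $[a,A]$ is at most $4A/\sqrt v$. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The distance $H$ is at most half the Fisher length of a connecting curve, and $H^2$ is jointly convex and subadditive under products. Consequently
\begin{equation}\label{smallh}
\beta^2:=H^2(p_a^{\otimes K},p_A^{\otimes K})\le4KA^2/v .
\end{equation}

\paragraph{4$^0$. The hypotheses.} Take a $3$-regular bipartite multigraph with $q$ vertices on each side, whose edge expansion is at least a positive absolute constant. Such graphs exist for every $q$, by \cite{MSS} and Cheeger's inequality. Index $3q$ factors by its edges. Put
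\[
N=\lceil v^{5/4}\rceil,\qquad\delta=\frac1{100}\sqrt{\frac{Av}{KN}}.
\]
Note that $\delta\to0$ as $v\to\infty$.

To each left vertex associate the vector equal to $A$ on its three edges and to $a$ on all other edges. Let $Y_1$ be the convex hull of these vectors. Define $Y_2$ in the same way from the right vertices, with $A-\delta$ in place of $A$. The hypotheses are
\[
X_1=Y_1^N,\qquad X_2=Y_2^N,\qquad n=3qN .
\]

\paragraph{5$^0$. The separation is at least $1$.} Let $x\in Y_1$ and $x'\in Y_2$. The entry $x_e$ depends only on the left end of the edge $e$, and $x'_e$ only on its right end. Together they define a function on the vertices. Applying edge expansion to its level sets shows that its $\ell_1$-distance from its median is at most $C\|x-x'\|_1$. By (\ref{three}), the entries of $x$ have average $z$. Hence
\begin{equation}\label{expander}
\sum_e\big(|x_e-z|+|x_e'-z|\big)\le C\|x-x'\|_1 .
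\end{equation}
Summing over the $N$ copies of the graph, we get the same inequality for $x\in X_1$ and $x'\in X_2$.

Suppose that $-\psi(x,x')<1$ for such a pair, and put $l=\|x-x'\|_1$. Comparing the sums of the entries gives $l\ge3N\delta$. The statistic $\sum_e{\rm sign}(x_e-x_e')\,\omega_e$ has expectations under $x$ and $x'$ which differ by $l$. By (\ref{three}), (\ref{lip}) and (\ref{expander}), its two variances sum to at most
\[
\sigma^2=v\sum_e\big[U(x_e)+U(x_e')\big]\le v\,(60N+C_Al).
\]
By Chebyshev's inequality, thresholding this statistic at the midpoint gives error probabilities with sum at most $4\sigma^2/l^2$. On the other hand, this sum is at least $\frac12e^{-2}$. So $l^2\le60\sigma^2$, and
\[
1\le\frac{3600\,vN}{l^2}+\frac{C_Av}{l}\le\frac{4\cdot10^6K}{A}+C_A\sqrt{\frac vN}=0.4+C_A\sqrt{\frac vN}.
\]
This is false for large $v$.

\paragraph{6$^0$. $K$ observations do not suffice.} Consider $K$ observations on one copy of the graph. Let $P$ be their distribution when a uniformly random left vertex has the value $A$ on its edges, all other values being $a$. Define $P'$ in the same way from a random right vertex. Define $P''$ from a random right vertex with the value $A-\delta$.

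For large $v$ we have $V\ge vA/4$ on $[A-\delta,A]$. Therefore
\begin{equation}\label{H1}
N\,H^2(P',P'')\le\frac{3NK\delta^2}{Av}=3\cdot10^{-4}.
\end{equation}
We claim that, when $\beta\le1$,
\begin{equation}\label{H2}
H^2(P,P')\le C\beta^3 .
\end{equation}

Let $Q$ be the distribution with all values equal to $a$. Let $L_e$ be the likelihood ratio of $A$ to $a$ on the edge $e$. Under $Q$, the $L_e$ are i.i.d.\ with mean $1$, and $\bE_Q(\sqrt{L_e}-1)^2=\beta^2$. Split $L_e-1$ according to whether $L_e\le4$, and center both parts. This gives $L_e-1=\xi_e+\zeta_e$, where both terms are centered and
\[
\bE_Q\xi_e^2\le9\beta^2,\qquad\bE_Q|\zeta_e|\le6\beta^2.
\]

The densities $p,p'$ of $P,P'$ with respect to $Q$ are the averages, over left and over right vertices respectively, of the products of $1+\xi_e+\zeta_e$ over the three incident edges. Every edge has one end on each side. So, after expanding the products, the constant and linear terms of $p$ and $p'$ coincide. Hence $p-p'=S+W$, where $S$ collects the remaining terms with no factor $\zeta_e$. By independence,
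\[
\bE_QS^2\le C\beta^4,\qquad\bE_Q|W|\le C\beta^3 .
\]

On the event $\{p\ge1/4\}$ we have
\[
(\sqrt p-\sqrt{p'})^2\le\min\big[|p-p'|,\,4(p-p')^2\big]\le16S^2+2|W|.
\]
The complementary event has $Q$-probability at most $4H^2(P,Q)\le12\beta^2$. On it we use $(\sqrt p-\sqrt{p'})^2\le|S|+|W|$ and the Cauchy--Schwarz inequality. Both events contribute at most $C\beta^3$, which proves (\ref{H2}).

By (\ref{smallh}), $N\beta^3\le C_Av^{-1/4}$. Together with (\ref{H1}) and (\ref{H2}), this gives
\[
H\big(P^{\otimes N},(P'')^{\otimes N}\big)\le0.1
\]
for large $v$. These two distributions are mixtures of the $K$-observation distributions with parameters in $X_1$ and in $X_2$, respectively. Total variation distance does not exceed $H$. So every $K$-observation test has risk at least $0.45$, and (c) fails. \qed

\end{document}
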